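# Nonparametric adaptive control of Markov chains: minimax exponents under return time moments and partial monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average cost control of a finite Markov chain whose transition probabilities and costs are unknown $\alpha$-Hölder functions, $\alpha\le1$, of an action in $[0,1]^d$. The return time to one monitored state has a uniformly bounded moment of order $p\ge2$, and visits to $r$ of the controlled states are hidden from the learner. Put $\beta=d/\alpha$ and $s=\max\{2+\beta,(p+\beta(p+r))/(p-1)\}$. For a fixed state space and known class parameters, an $\varepsilon$-optimal control can be found in time $\varepsilon^{-s}$, and regret $T^{1-1/s}$ can be achieved, up to logarithmic factors. Neither exponent can be improved, provided the moment bound is not too small and there are two further states, one of them unmonitored if $r\ge1$.

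## 1. Introduction

Let $(x_t)$ be a controlled Markov chain on a set $E$ of $k$ states, started at a fixed state $e$. Actions belong to $A=[0,1]^d$, equipped with the maximum norm. A *model* $\theta$ consists of transition probabilities $P^v(i,j)$ and running costs $c(i,v)\in[0,1]$, and the true model is unknown. Elements of $U=A^E$ are *Markov controls*. We write $\tau$ for the first return time to $e$, and call the part of the trajectory between successive visits to $e$ a *cycle*.

Fix a set $S\ni e$ of *monitored* states and a set $Z=\{z_1,\dots,z_r\}\subset E\setminus S$ of *hidden controlled* states. Given $\alpha\in(0,1]$, $L>0$, $p\ge2$ and $M\ge1$, let $\Theta$ be the class of models in which the action has no effect outside $S\cup Z$, and

$$\sum_j|P^v(i,j)-P^w(i,j)|+|c(i,v)-c(i,w)|\le L|v-w|^\alpha\qquad(i\in E,\ v,w\in A),\tag{1}$$

$$\sup_{u\in U}\mathbb E^u\tau^p\le M.\tag{2}$$

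Condition (2) gives no bound, uniform in $\Theta$, on mixing times or on the span of the relative value function. Put

$$g(u)=\frac{\mathbb E^u\sum_{t<\tau}c(x_t,u(x_t))}{\mathbb E^u\tau},\qquad g^*=\inf_U g,\qquad \Delta(u)=g(u)-g^*.$$

A *strategy* selects $u_t\in U$ at time $t$, and the action $v_t=u_t(x_t)$ is applied. The selection may depend on auxiliary randomization, on past costs and on $y_0,\dots,y_t$, where $y_n=x_n$ if $x_n\in S$ and $y_n$ is a blank otherwise. Thus the regulator reacts to the state, but the learner who tunes it sees the state only in $S$. The minimax regret is

$$R_T=\inf_{\text{strategies}}\ \sup_{\theta\in\Theta}\ \mathbb E\sum_{t<T}\big(c(x_t,v_t)-g^*\big).$$

The *learning time* $n_\varepsilon$ is the least $n$ such that some strategy, after $n$ steps, outputs $\hat u\in U$ with $\mathbb P(\Delta(\hat u)\le\varepsilon)\ge2/3$ for every $\theta\in\Theta$.

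Drabik and Stettner [4] proposed two window procedures for $d=1$ and continuous transition probabilities. The first estimates $g$ from the costs and lengths of cycles, under (2) with $p=2$, and corresponds to $S=\{e\}$. The second estimates the transition probabilities under a positivity assumption, and corresponds to $S=E$. Both commit to a nearly optimal control after a testing period of unspecified length. We determine how long testing must last, what it costs, and when watching the states helps.

Define

$$\beta=\frac d\alpha\ge1,\qquad s=\max\Big\{2+\beta,\ \frac{p+\beta(p+r)}{p-1}\Big\}.\tag{3}$$

Throughout, $C$ denotes constants depending only on $k,d,\alpha,L,p,M$. We prove that for small $\varepsilon$ and large $T$,

$$C^{-1}\varepsilon^{-s}\le n_\varepsilon\le C\varepsilon^{-s}\log^C(1/\varepsilon),\qquad C^{-1}T^{1-1/s}\le R_T\le CT^{1-1/s}\log^CT.\tag{4}$$

The upper bounds hold for all $S$ and $Z$. The lower bounds are proved under the following condition, where $M_0(p)$ depends only on $p$.

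**(L)** $M\ge M_0(p)$, and there are distinct states $z_0,z_{r+1}\notin Z\cup\{e\}$, with $z_0\notin S$ if $r\ge1$.

The exponent $2+\beta$ is that of a single continuum-armed bandit with action set $A$. Under (L) it is attainable if and only if $p\ge2+\beta(r+1)$. For Lipschitz dependence on a scalar action, (4) has the following consequences.

- Under (L) and the second moment condition of [4], the regret is $T^{(r+3)/(r+4)}$ up to logarithms. Even with full observation it is $T^{3/4}$, rather than the bandit rate $T^{2/3}$.
- Under (L), the bandit rate needs three moments with full observation, and exactly one more for each hidden controlled state.
- If $P^v(i,e)$ has a known positive lower bound, then (2) holds for every $p$. Cycle costs and lengths alone then give regret $T^{2/3}$ up to logarithms, for any fixed number of states, although the learner is optimizing a function of $k$ variables.

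All the upper bounds rely on the next result, which extends (2), in a weakened form, to controls that change during a cycle.

**Proposition 1.** *Let $\theta\in\Theta$ and let $A_i\subset A$, $i\in E$, be finite and nonempty. For every rule which chooses $v_t\in A_{x_t}$ from the whole past, possibly at random,*

$$\mathbb E\tau\le M,\qquad \mathbb E\sum_{t<\tau}\big(c(x_t,v_t)-g^*\big)\le M\max_{u\in\prod A_i}\Delta(u),\tag{5}$$

$$\mathbb P(\tau>t)\le Ct^{-p}\log^p(2+t)\qquad(t>0).\tag{6}$$

*Proof.* Regard a cycle as a finite decision process terminating at $\tau$, and delete the states that no rule can reach. For a discount factor $\gamma<1$, the quantity $\mathbb E\sum_{t<\tau}\gamma^t$ is maximized by a Markov control, so it is at most $M$. Letting $\gamma\uparrow1$ gives $\mathbb E\tau\le M$ for all rules.

It follows that every Markov control terminates almost surely from every remaining state. In such a process any expected total reward is maximized by a Markov control, simultaneously for all initial states [3]. Taking the reward $c-g^*$ completes the proof of (5).

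For $j\ne e$ let $\psi(j)$ be the maximal expected time to reach $e$ from $j$, attained by a Markov control $w$. Put $\psi(e)=0$ and fix $x>0$. One of the $k$ intervals $(y,y+x/k]$ that partition $(0,x]$ contains no value of $\psi$. For this $y$ let $B=\{\psi>y\}$. Under $w$ the function $\psi$ decreases by one per step in expectation. Hence the expected exit time from $B$ is at least $x/k$, from any state of $B$.

Let $\pi$ be the maximal probability of visiting $B$ before $\tau$. It too is attained by a Markov control. Use that control outside $B$ and $w$ on $B$. Then (2) and Jensen's inequality give $\pi(x/k)^p\le M$.

Outside $B$ we have $\psi\le x$, so from there every rule terminates within $\lceil2x\rceil$ steps with probability at least $1/2$. Therefore

$$\mathbb P\big(\tau>1+n\lceil2x\rceil\big)\le M(k/x)^p+2^{-n}.$$

For large $t$ take $n=\lceil p\log_2t\rceil$ and $x=t/(4n)$. For bounded $t$, (6) is trivial. ∎

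Continuum-armed bandits were introduced by Agrawal [1], and nearly tight Hölder rates are due to Kleinberg [9]. For Lipschitz bandits a finite variance preserves the usual rate [11]; by (4), a second moment of the return time does not. The regret bounds for continuous average cost problems in [13] and [8] assume observed trajectories, and rely on a bounded bias span or on uniform ergodicity.

Two works are closest to our treatment of cost-only information. Kar and Singh [7] treat policies as arms of a Lipschitz bandit under uniform ergodicity. Their exponent involves a zooming dimension of the policy space, whose general bound here is $kd$; this gives $kd+2$ in place of $s$. Zhuo, Gupta and Nagarajan [15] study episodic problems with finitely many actions in which only the total reward is observed. They obtain regret of order $\sqrt T$, up to logarithms, with a factor that is necessarily exponential in the horizon. To our knowledge, both the trade-off (3) and the attainability of the bandit exponent from cycle data are new.

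The proofs borrow several tools: Smolyak's sparse grids [14], exploration driven by disagreement between models [5], visit counting as in [6], entrywise perturbation of invariant measures [12], and combination locks [10], [15].

Section 2 bounds the learning time and Section 3 the regret. Section 4 contains the lower bounds.

## 2. Adaptive control with estimation of excursions

Fix $\varepsilon\in(0,1/2)$ and a *product set* $\Pi=\prod_{i\in E}A_i$, where the $A_i\subset A$ are arbitrary nonempty sets. We shall estimate $g$ uniformly on $\Pi$, using at each state $i$ only actions from $A_i$. In this section $\lesssim$ means inequality up to a factor $C\log^C(3/\varepsilon)$.

Let $H$ be the least power of two with $H^{p-1}\ge1/\varepsilon$. The letter $V$ ranges over $1,2,4,\dots,H$. Since $p\ge2$ and $\beta\ge1$,

$$V^{p-1}\le C/\varepsilon,\qquad V\le2\varepsilon^{-\beta}.\tag{7}$$

An *excursion* from $i\in S$ with actions $a=(a_0,\dots,a_r)$ uses $a_0$ at $i$ and $a_l$ at $z_l$. It ends at the first time $\sigma\ge1$ at which the chain is in $S$. Under a Markov control $u$ these actions are $u^i=(u(i),u(z_1),\dots,u(z_r))$.

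Let $\Gamma$ be the total cost of the excursion and $\lambda$ the least power of two with $\lambda\ge\sigma$. Draw a mark $b\in\{0,1,2\}$ with respective probabilities

$$\Gamma/\lambda,\qquad(\sigma-\Gamma)/\lambda,\qquad1-\sigma/\lambda.$$

Then $\lambda1_{\{b=0\}}$ and $\lambda1_{\{b\le1\}}$ are unbiased estimates of $\Gamma$ and $\sigma$. We call $o=(x_\sigma,\lambda,b)$ the *record* of the excursion and denote its probability by $K_i^a(o)$. The set $O_V$ of records with $\lambda\le V$ has $\lesssim1$ elements.

Dyadic cubes of a given size are understood to partition $A$. For each state $j$ and each dyadic cube meeting $A_j$, fix a representative point of the intersection. Let $h_V$ be the largest number $2^{-n}$, $n\ge0$, with $L(2h_V)^\alpha\le1/(2V)$. A *$V$-cell* for $i$ is a nonempty intersection of $A_i\times A_{z_1}\times\dots\times A_{z_r}$ with a product of dyadic cubes of side $h_V$. There are at most $CV^{\beta(r+1)}$ such cells.

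For $a$ in a $V$-cell $B$ and $\nu\in\{0,1,\dots\}^{r+1}$, obtain $a[\nu]\in B$ by replacing each $a_l$ with the representative of the cube of side $2^{-\nu_l}h_V$ containing it. With $|\nu|=\sum\nu_l$, define the sparse grid

$$G_m(B)=\{a[\nu]:a\in B,\ |\nu|\le m\},\qquad |G_m(B)|\le(m+1)^{r+1}2^{dm}.$$

**Proposition 2.** *Let $B$ be a $V$-cell for $i$, let $a\in B$ and $m\ge0$. There are numbers $\gamma_x$, $x\in G_m(B)$, with $\sum|\gamma_x|\le(2m+2)^{r+1}$, such that for every $\theta\in\Theta$ and $o\in O_V$,*

$$\Big|K_i^a(o)-\sum_x\gamma_xK_i^x(o)\Big|\le C(m+1)^r\,2^{-\alpha m}\,\frac\ell V,\qquad\text{where }\ \ell=\mathbb E_i^a(\sigma\wedge V).$$

*Proof.* Put $f(x)=K_i^x(o)$. This is a polynomial in the transition probabilities and costs, hence continuous in $x$. For $\nu$ with support $J$ let

$$f_\nu=\sum_{I\subset J}(-1)^{|I|}f(a[\nu-1_I]).$$

The sum of $f_\nu$ over $\{0,\dots,n\}^{r+1}$ telescopes to $f(a[(n,\dots,n)])$, which tends to $f(a)$. We take for $\gamma_x$ the coefficients of $\sum_{|\nu|\le m}f_\nu$. It then suffices to prove

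$$|f_\nu|\le C2^{-\alpha|\nu|}\ell/V\qquad(\nu\ne0).\tag{8}$$

For $l\in J$, interpolate linearly, with parameter $y_l\in[0,1]$, between the transition rows and costs of the two actions which occur in coordinate $l$ of $f_\nu$. Let $\tilde f(y)$ be the probability of $o$ in the resulting chain. Then $f_\nu$ is the integral over $[0,1]^J$ of the mixed derivative $\partial_J\tilde f$. Freezing the chain at time $\sigma$, we can write

$$\tilde f(y)=\sum_{x_1,\dots,x_V}\ \prod_{t<V}P_t(x_t,x_{t+1})\ \phi(x_0,\dots,x_V).$$

Here $x_0=i$, the rows of $P_t$ on $S$ are identity rows for $t\ge1$, and $\phi\in[0,1]$ is the conditional probability of $o$ given the path.

All $V+1$ factors are affine in $y$. By (1), differentiation in $y_l$ turns a row of $P_t$ into a vector of $\ell^1$-norm at most $\eta_l=2^{-\alpha\nu_l}/(2V)$. Also $|\partial_l\phi|\le\eta_l$, since $\sigma\le\lambda$.

Expand $\partial_J\tilde f$ by the Leibniz rule. In a nonzero term the derivatives fall on distinct factors. If the earliest differentiated transition factor is $P_t$, the term is bounded by $\mathbb P_y(\sigma>t)\prod_J\eta_l$. For each $t$ there are at most $|J|V^{|J|-1}$ such terms. If no transition factor is differentiated, then $|J|=1$ and the term is bounded by $\eta_l$. Thus

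$$|\partial_J\tilde f(y)|\le\big(1+|J|V^{|J|-1}\mathbb E_y(\sigma\wedge V)\big)(2V)^{-|J|}2^{-\alpha|\nu|}.$$

The interpolated rows are within total variation distance $1/(4V)$ of the rows given by $a$. The two excursions can therefore be coupled so that they separate within the first $V$ steps with probability at most $\ell/(4V)$. Hence $\mathbb E_y(\sigma\wedge V)\le5\ell/4$. Since $\ell\ge1$, (8) follows. ∎

We now describe the estimation procedure. Put $N=\lceil\varepsilon^{-s}\rceil$ and $\iota=C_0\log(3/\varepsilon)$, with $C_0$ chosen below. A *type* is a triple $(i,V,m)$ with $i\in S$ and $0\le m\le\lceil\alpha^{-1}\log_2(M/\varepsilon)\rceil$. There are $\lesssim1$ types, and always $|G_m(B)|\lesssim\varepsilon^{-\beta}$.

For every type and every $V$-cell $B$ for $i$, keep a *list* which runs cyclically through $G_m(B)$, and a counter of the tests made on that list. Initially all models in $\Theta$ are *alive*. Each of $N$ rounds consists of three steps.

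1. Choose $u\in\Pi$ which maximizes, to within $\varepsilon$, the supremum of $|g_{\theta'}(u)-g_{\theta''}(u)|$ over pairs of alive models.
2. For each type $(i,V,m)$ run one cycle, as follows. Let $t_0$ be the first time in the cycle at which the chain is at $i$. Every excursion from $i$ in this cycle which starts in $[t_0,t_0+V)$ is a *test*. It uses the next point on the list of the cell containing $u^i$. At all other times use $u$.
3. Whenever a list has completed its $q$th pass, discard every model that violates
$$\Big|\sqrt{K_i^x(o)}-\sqrt{\hat K^x(o)}\Big|\le\sqrt{\iota/q}\tag{9}$$
for some $x\in G_m(B)$ and $o\in O_V$. Here $\hat K^x(o)$ is the frequency of $o$ in the first $q$ tests of $x$ on this list.

At the end, output $\hat g=g_{\theta'}$ for some alive model $\theta'$. If no model is alive, the choices of $u\in\Pi$ and $\theta'\in\Theta$ are arbitrary. All choices depend on discrete data, so no measurability question arises.

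Let $\theta$ be the true model, and consider a round with control $u$. Let $n_{i,V,m}$ be the counter, at the start of the round, of the list used by the type $(i,V,m)$. Put

$$\mu_{i,V}=\mathbb E^u_\theta\,\#\{t<\tau\wedge V:x_t=i\},\qquad Y_V=\sum_{i,m}\frac{\mu_{i,V}}{n_{i,V,m}+V}.$$

**Proposition 3.** *If $\theta$ and $\theta'$ are alive at the start of the round, then*

$$|g_\theta(u)-g_{\theta'}(u)|\lesssim\varepsilon+\sum_V\Big[\big(V^{2-p}\varepsilon^{-\beta}Y_V\big)^{1/2}+V\varepsilon^{-\beta}Y_V\Big].$$

*Proof.* Write $K_i,K_i'$ for the record laws under $u$ in the two models. A cycle produces a string $\omega$ of records. Its probabilities $Q(\omega),Q'(\omega)$ are the corresponding products of these laws. Let $\Lambda(\omega)$ be the sum of the $\lambda$'s in $\omega$, so that $\tau\le\Lambda<2\tau$. Put $\Omega_V=\{V/2<\Lambda\le V\}$.

The sum of $\lambda(1_{\{b=0\}}-g_{\theta'}(u)1_{\{b\le1\}})$ over the records of $\omega$ has absolute value at most $\Lambda$. Its mean is $0$ under $Q'$ and $(g_\theta(u)-g_{\theta'}(u))\mathbb E_\theta^u\tau$ under $Q$. In both models $\mathbb E[\Lambda;\Lambda>H]\le2^pMH^{1-p}\le C\varepsilon$. Hence

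$$|g_\theta(u)-g_{\theta'}(u)|\le C\varepsilon+\sum_VV\sum_{\omega\in\Omega_V}|Q(\omega)-Q'(\omega)|.\tag{10}$$

Fix $V$. Let $\underline Q$ be the product of the weights $\min(K_i,K_i')$ along a string. Then $|Q-Q'|\le(Q-\underline Q)+(Q'-\underline Q)$. We bound both terms at once, letting the superscript $\circ$ refer to either model. Telescoping the products gives

$$\sum_{\Omega_V}(Q^\circ-\underline Q)\le\sum_{i\in S}\sum_{o\in O_V}w(i,o)\,|K_i(o)-K_i'(o)|.\tag{11}$$

Here $w=w(i,o)=\sum_{n\ge1}w_n$, where $w_n$ is the sum of $\underline Q(\omega')Q^\circ(\omega'')$ over all strings $\omega'o\,\omega''\in\Omega_V$ in which the displayed $o$ records the $n$th excursion from $i$. The product $Q^\circ(\omega'')$ starts from the endpoint of $o$, and empty products equal one.

Fix $i$ and $o$. Let $\rho_n$ be the sum of $\underline Q(\omega')$ over the initial strings with $\Lambda(\omega')<V$ after which the $n$th excursion from $i$ in the cycle begins. Put $\rho=\sum\rho_n$. Then $w_n\le\rho_n$, and $\rho_n=0$ for $n>V$. In each of the two models, $\rho_n$ is at most the probability that the $n$th visit to $i$ occurs before $\tau\wedge V$.

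Let $\ell$ be the larger of the two values of $\mathbb E_i^{u^i}(\sigma\wedge V)$. If $\sigma_n$ are the lengths of the successive excursions from $i$ in a cycle, then $\sum n\sigma_n\le\tau^2$. The Markov property and (2) now give

$$w\le\rho\le\mu_{i,V},\qquad \ell\rho\le\ell\sum_nn\rho_n\le M.\tag{12}$$

Let $m\ge0$ be the least integer with $2^{-\alpha m}\ell\rho\le\varepsilon$. By (12), $(i,V,m)$ is a type. Let $B$ be the $V$-cell containing $u^i$, and put $\kappa=\max_{x\in G_m(B)}K_i^{\circ\,x}(o)$. This number controls the sampling noise on the grid.

The main point is that $\kappa$ and $w$ cannot both be large. Consider, in the model $\circ$, the rule which follows $u$ except in the $n$th excursion from $i$, where it uses a grid point attaining $\kappa$. It produces a string in $\Omega_V$ with probability at least $\kappa w_n$. On $\Omega_V$ we have $\tau>V/4$, so (6) gives $\kappa w_n\lesssim V^{-p}$ for every $n$. Consequently,

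$$\kappa w^2\le2\sum_nw_n\sum_{n'\le n}\kappa w_{n'}\lesssim V^{-p}/\ell,\qquad \kappa w^2\le\rho\sum_{n\le V}\kappa w_n\lesssim\rho V^{1-p}.$$

If $m\ge1$, then $2^{dm}\le(2\ell\rho/\varepsilon)^\beta\le C\ell\rho\,\varepsilon^{-\beta}$, by (12) and $\beta\ge1$. In this case use the first bound. If $m=0$, use the second bound and (7). In both cases

$$2^{dm}\kappa w^2\lesssim V^{-p}\varepsilon^{-\beta}\mu_{i,V}.\tag{13}$$

Write $\bar n=n_{i,V,m}$ and $y=\mu_{i,V}/(\bar n+V)\le Y_V$. If $\bar n<\max(V,|G_m(B)|)$, then $\bar n+V\lesssim\varepsilon^{-\beta}$, and so

$$Vw|K_i(o)-K_i'(o)|\le V\mu_{i,V}\lesssim V\varepsilon^{-\beta}y.$$

Otherwise the list has completed $q\ge(\bar n+V)/(4|G_m(B)|)$ passes. Both models satisfy (9), so their probabilities of $o$ differ on the grid by at most $4\sqrt{\kappa\iota/q}+4\iota/q$. Proposition 2, (12) and (13) give

$$\begin{aligned}Vw|K_i(o)-K_i'(o)|&\lesssim w\ell2^{-\alpha m}+V\Big(\frac{2^{dm}\kappa w^2}{\bar n+V}\Big)^{1/2}+\frac{Vw2^{dm}}{\bar n+V}\\&\lesssim\varepsilon+\big(V^{2-p}\varepsilon^{-\beta}y\big)^{1/2}+V\varepsilon^{-\beta}y.\end{aligned}$$

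Insert these bounds in (11) and (10). There are $\lesssim1$ triples $(V,i,o)$, so the proposition follows. ∎

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1/2)$ and let $\Pi=\prod A_i$ be a product set. There is a procedure which uses at each state $i$ only actions from $A_i$, runs for $\lesssim\varepsilon^{-s}\log(1/\delta)$ cycles, and outputs $\hat g$ with*

$$\mathbb P\Big(\sup_{u\in\Pi}|\hat g(u)-g(u)|>\varepsilon\Big)\le\delta\qquad\text{for every }\theta\in\Theta.$$

*In particular, $n_\varepsilon\lesssim\varepsilon^{-s}$.*

*Proof.* Consider the procedure above. Given the past, each test of $x$ has record law $K_i^x$. The relative entropy between Bernoulli laws with means $a,b$ is at least $(\sqrt a-\sqrt b)^2$. By Chernoff's bound, the true model therefore violates a given instance of (9) with probability at most $2\exp(-\iota)$. Since $q\le NH$, the number of possible instances is polynomial in $1/\varepsilon$. Choose $C_0$ so that the true model stays alive with probability at least $1-\varepsilon$.

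Let $\xi\le V$ be the number of tests in a cycle of type $(i,V,m)$. We claim that its conditional mean, given the past, is at least $\frac34\mu_{i,V}$. For $i=e$ we have $\xi=\mu_{i,V}=1$.

For $i\ne e$, let $\pi$ be the probability under $u$ of visiting $i$ in a cycle. Let $\gamma$ be the expected number of visits to $i$ under $u$, starting from $i$, before time $V$ and before reaching $e$. Then $\mu_{i,V}\le\pi\gamma$. From time $t_0$ couple the testing chain with a chain controlled by $u$. Their rows are within total variation distance $1/(4V)$, so they separate within $V$ steps with probability at most $1/4$. After separation the second chain makes on average at most $\gamma$ of the visits being counted. Hence the mean of $\xi$ is at least $\frac34\pi\gamma$, which proves the claim.

For a single list, with successive counter values $n_j$ and increments $\xi_j\le V$,

$$\sum_j\frac{\xi_j}{n_j+V}\le2\sum_j\log\frac{n_j+\xi_j+V}{n_j+V}\le2\log(N+1).$$

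Summing over cells and types, and using the claim, we get

$$\mathbb E\sum_{\text{rounds}}Y_V\lesssim V^{\beta(r+1)}.\tag{14}$$

Suppose the true model stays alive. The set of alive models decreases, so $\sup_\Pi|\hat g-g|$ is at most the maximal disagreement in Step 1 of any round. That disagreement is at most $\varepsilon$ plus twice the bound of Proposition 3. Average over the rounds and apply (14) and Jensen's inequality. The exceptional event contributes at most $\varepsilon$, and we obtain

$$\mathbb E\sup_\Pi|\hat g-g|\lesssim\varepsilon+\sum_V\bigg[\Big(\frac{V^{2-p+\beta(r+1)}\varepsilon^{-\beta}}N\Big)^{1/2}+\frac{V^{1+\beta(r+1)}\varepsilon^{-\beta}}N\bigg].$$

Formula (3) can be rewritten as

$$s=2+\beta+\frac{(2-p+\beta(r+1))_+}{p-1}.$$

By (7), then, $N\ge C^{-1}\varepsilon^{-2-\beta}V^{2-p+\beta(r+1)}$ for every $V$. The two terms in brackets are thus at most $C\varepsilon$ and $C\varepsilon^2V^{p-1}\le C\varepsilon$. Hence $\mathbb E\sup_\Pi|\hat g-g|\lesssim\varepsilon$.

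Running the procedure with $\varepsilon/(C\log^C(3/\varepsilon))$ in place of $\varepsilon$ gives uniform accuracy $\varepsilon$ with probability at least $3/4$. The pointwise median of $O(\log(1/\delta))$ independent runs has the required property.

Finally, take $\Pi=U$, accuracy $\varepsilon/3$ and $\delta=1/6$, and let $\hat u$ minimize $\hat g$ to within $\varepsilon/3$. By (5), the time used exceeds $6M$ times the number of cycles with probability at most $1/6$. This bounds $n_\varepsilon$. ∎

## 3. Adaptive control procedure with successive elimination

Testing on all of $U$ and then committing would give only the regret bound $T^{s/(s+1)}$. To reach $T^{1-1/s}$, the tests themselves must be nearly optimal. Sparse grids need product sets, so we first show that the nearly optimal controls can be covered by few product sets of nearly optimal controls. In this section $\lesssim$ hides a factor $C\log^CT$.

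**Proposition 4.** *There is a constant $C_1$ with the following property. For every $\theta\in\Theta$ and $T\ge2$, the set $U$ can be partitioned into at most $C_1(\log T)^{k(k+1)}$ product sets so that*

$$\Delta(u')\le4^k\big(\Delta(u)+1/T\big)$$

*whenever $u$ and $u'$ lie in the same set.*

*Proof.* Let $\eta=1/\lceil CT^2\rceil$, with $C$ so large that $\eta+12M\sqrt{k\eta}\le1/T$. Define a rounded model by

$$\tilde P^v(i,j)=\eta\big\lfloor(1-\eta)P^v(i,j)/\eta\big\rfloor\quad(j\ne e),\qquad\tilde c=\eta\lfloor c/\eta\rfloor,$$

and send the remaining mass to $e$. All its transition probabilities are multiples of $\eta$, and $\tilde P^v(i,e)\ge\eta$.

A rounded cycle can be realized as an original cycle which is cut short, at each step, with probability at most $k\eta$. It is cut with probability at most $k\eta M$. By the Cauchy–Schwarz inequality the mean lengths differ by at most $M\sqrt{k\eta}$. The mean costs differ by at most $M\sqrt{k\eta}+M\eta$. Hence

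$$|\tilde g-g|\le3M\sqrt{k\eta},\qquad|\tilde\Delta-\Delta|\le6M\sqrt{k\eta}.\tag{15}$$

The rounded model has finitely many distinct pairs of rows and costs, and reaches $e$ from anywhere in mean time at most $1/\eta$. Its average cost optimality equation therefore has a solution $\psi$ with $|\psi|\le1/\eta$. Thus

$$D(i,v):=\tilde c(i,v)+\sum_j\tilde P^v(i,j)\psi(j)-\psi(i)-\tilde g^*\in[0,3/\eta].$$

If $\tilde\pi^u$ is the invariant measure under $u$, then $\tilde\Delta(u)=\sum_i\tilde\pi^u(i)D(i,u(i))$.

Classify the actions $v$ at state $i$ by the intervals $(2^{n-1},2^n]$ containing the $k+1$ numbers $\tilde P^v(i,j)$, $j\in E$, and $\max(D(i,v),\eta)$. Zero is treated as a separate value. There are at most $(C\log T)^{k+1}$ classes at each state, and their products partition $U$.

By the Markov chain tree theorem [2], $\tilde\pi^u(i)$ is proportional to the sum, over spanning trees directed towards $i$, of the products of their $k-1$ transition probabilities. The formula extends by continuity from irreducible chains to ours, since the star directed to $e$ has positive weight. If $u,u'$ lie in the same product, it follows that $\tilde\pi^{u'}\le4^{k-1}\tilde\pi^u$. Also $D(i,u'(i))\le2(D(i,u(i))+\eta)$. Hence $\tilde\Delta(u')\le4^k(\tilde\Delta(u)+\eta)$, and (15) completes the proof. ∎

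The partition depends on the unknown model, but the procedure needs only its existence. Given $T\ge2$, put $\varepsilon_n=2^{-n}$ and let $n^*$ be the least $n$ with $\varepsilon_n\le T^{-1/s}$. Start from $\hat\Delta_0=0$, and write

$$X_n=\{\hat\Delta_n\le3\varepsilon_n\},\qquad X_n^+=\{\hat\Delta_n\le4^{k+2}\varepsilon_n\}.$$

For $n=0,\dots,n^*-1$ proceed as follows.

1. Choose at most $C_1(\log T)^{k(k+1)}$ product sets whose union contains $X_n$ and is contained in $X_n^+$.
2. On each of them run the procedure of Theorem 1, with accuracy $\varepsilon_n/4$ and $\delta=T^{-2}$. For $u\in X_n$, take $\hat g(u)$ from the first set containing $u$.
3. Put $\hat\Delta_{n+1}=\hat g-\inf_{X_n}\hat g$ on $X_n$, and $\hat\Delta_{n+1}=\hat\Delta_n$ elsewhere.

Afterwards use a fixed control from $X_{n^*}$. If some $X_n$ is empty or Step 1 is impossible, use an arbitrary fixed control from then on. In all cases stop after exactly $T$ cycles. Our strategy runs this procedure afresh for $T=2,4,8,\dots$ in turn.

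**Theorem 2.** *For every $\theta\in\Theta$ and every $T\ge2$, this strategy satisfies*

$$\mathbb E\sum_{t<T}\big(c(x_t,v_t)-g^*\big)\le CT^{1-1/s}\log^CT.$$

*Proof.* Consider first one run, with parameter $T$. Outside an event of probability $\lesssim T^{-2}$, all estimates in Step 2 have the stated accuracy. In that case we show by induction that

$$|\hat\Delta_n-\Delta|\le\max(\varepsilon_n,\Delta/2)\quad\text{on }U.\tag{16}$$

This is clear for $n=0$. If it holds for $n$, then

$$\{\Delta\le2\varepsilon_n\}\subset X_n\subset\{\Delta\le6\varepsilon_n\},\qquad X_n^+\subset\{\Delta\le2\cdot4^{k+2}\varepsilon_n\}.\tag{17}$$

Let $n<n^*$, so that $\varepsilon_n\ge1/T$. On the sets of Proposition 4 which meet $X_n$ we have $\Delta\le7\cdot4^k\varepsilon_n$. By (16) these sets lie in $X_n^+$, so Step 1 is possible.

By (17), $\inf_{X_n}g=g^*$, and therefore $|\hat\Delta_{n+1}-\Delta|\le\varepsilon_{n+1}$ on $X_n$. Outside $X_n$ we have $\Delta>2\varepsilon_n$, so the error is already at most $\Delta/2$. This proves (16).

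Let $d_j\in[0,1]$ be the supremum of $\Delta$ over the product set in use in the $j$th cycle. When a fixed control is used, this set is a singleton. By (17) and Theorem 1,

$$\mathbb E\sum_{j\le T}d_j\lesssim\sum_{n<n^*}\varepsilon_n^{1-s}+T\varepsilon_{n^*}+T^{-1}\lesssim T^{1-1/s}.$$

Summing over the runs shows that the same bound holds for the first $T$ cycles of the whole strategy, for every $T\ge2$.

Given the past, each cycle uses only finitely many actions, all allowed by its product set. By (5), the conditional mean of the sum of $c-g^*$ over cycle $j$ is at most $Md_j$. Whether cycle $j$ starts before time $T$ is determined by the earlier cycles, and at most $T$ cycles do so. Completing the last of them changes the total by at most its length. Writing $\tau_j$ for the cycle lengths, we get

$$\mathbb E\sum_{t<T}\big(c(x_t,v_t)-g^*\big)\le M\,\mathbb E\sum_{j\le T}d_j+\mathbb E\max_{j\le T}\tau_j.$$

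By (6), the last term is at most

$$\sqrt T+CT\int_{\sqrt T}^\infty t^{-p}\log^p(2+t)\,dt\lesssim\sqrt T.$$

Since $s\ge3$, the theorem follows. ∎

## 4. Lower bounds

The procedures above use only the endpoint, length and total cost of each excursion. The lower bounds apply to all strategies of Section 1, which may see every running cost and change the control at every step.

**Theorem 3.** *Under* (L), *for all sufficiently small $\varepsilon$ and sufficiently large $T$,*

$$n_\varepsilon\ge C^{-1}\varepsilon^{-s},\qquad R_T\ge C^{-1}T^{1-1/s}.$$

*This holds even when the cost function is known and does not depend on the action.*

*Proof.* Let the cost be $0$ at $z_{r+1}$ and $1$ elsewhere. States whose transitions are not specified below lead directly to $e$.

For small $h>0$ choose $N(h)\ge\max(8,C^{-1}h^{-\beta})$ disjoint open cubes in $A$ of radius $(2h/L)^{1/\alpha}$. To a cube with centre $v_0$ attach the *$h$-bump*

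$$\varphi(v)=\Big(1-\frac{L|v-v_0|^\alpha}{2h}\Big)_+.$$

Moving probability $h\varphi(v)$ from one entry of a transition row to another is consistent with (1). The average of the $N(h)$ bumps is everywhere at most $1/N(h)$.

*The exponent $2+\beta$.* This part is the standard bandit argument (cf. [9]). From $e$ move to $z_{r+1}$ with probability $1/2+h\varphi(v)$, where $h\le1/4$, and otherwise to $z_0$. Then $\tau=2$, so (2) holds if $M\ge2^p$. Every control with $u(e)$ outside the cube of $\varphi$ has $\Delta(u)=h/2$.

Compare these models, over $T$ steps, with the model without a bump. By the chain rule, the relative entropy of the latter with respect to the model $\varphi$ is at most $Ch^2$ times the expected number of actions in the cube, computed without the bump. By Pinsker's inequality, the average total variation distance is at most $(Ch^2T/N(h))^{1/2}$. This is at most $1/8$ if $T\le c_0h^{-2-\beta}$, for a small constant $c_0>0$.

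For such $T$, on average over $\varphi$, the output $\hat u(e)$ lies in the correct cube with probability at most $1/4$. Likewise, the expected fraction of visits to $e$ with an action in that cube is at most $1/4$. The average regret is therefore at least $3Th/8$. Taking $h=4\varepsilon$ for the learning time, and $h=(c_0/T)^{1/(2+\beta)}$ for the regret, proves both bounds with exponent $2+\beta$.

*The exponent $(p+\beta(p+r))/(p-1)$.* Let $\delta>0$ be small. Choose independently and uniformly a $\delta^p$-bump $\varphi_0$ and $\delta$-bumps $\varphi_1,\dots,\varphi_r$. Define the transitions as follows; with the remaining probability the chain stays where it is.

- From $e$ move to $z_1$ with probability $\delta^p\varphi_0(v)$, and to $z_0$ with probability $\delta^p(1-\varphi_0(v))$.
- From $z_l$, $1\le l\le r$, move to $z_{l+1}$ with probability $\delta\varphi_l(v)$, and to $e$ with probability $\delta$.
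- From $z_0$ and $z_{r+1}$ move to $e$ with probability $\delta$.

Whatever the actions and bumps, the chain leaves $e$ with probability $\delta^p$ and stays away for a geometric time with mean $1/\delta$. Hence $\mathbb E\tau^p$ is bounded by a constant depending only on $p$. Let $M_0(p)\ge2^p$ be such a constant.

The control which uses the centres of the bumps reaches $z_{r+1}$ in a cycle with probability $2^{-r}\delta^p$. Since $\mathbb E\tau\le2$,

$$1-g^*\ge2^{-r-1}\delta^{p-1},\qquad\text{whereas }g(u)=1\text{ if }\varphi_0(u(e))=0.\tag{18}$$

Generate first the process $1_{\{x_t=e\}}$ and the auxiliary randomization of the strategy. They are independent of the bumps. By (L), they determine all observations until $z_{r+1}$ is entered. Let $u_t^0$ be the controls that the strategy would choose from these observations if $z_{r+1}$ were never entered.

Condition on these variables and on the bumps, and consider an absence from $e$ of length $n$ which follows a departure at time $t_0$. Its first state is $z_1$ with probability $\varphi_0(v_{t_0})$. At each later step which does not return to $e$, it advances from $z_l$ with probability $\delta\varphi_l(v_t)/(1-\delta)$. A union bound over the times of the $r$ advances shows that this absence contains the first entrance to $z_{r+1}$ with probability at most

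$$\varphi_0(u^0_{t_0}(e))\prod_{l=1}^r\ \sum_{t=t_0+1}^{t_0+n}2\delta\,\varphi_l(u_t^0(z_l)).$$

The average of this expression over the bumps is at most $(2\delta n)^r/(N(\delta^p)N(\delta)^r)$. On average at most $T\delta^p$ departures occur before time $T$, and the following absence satisfies $\mathbb E(2\delta n)^r\le C$. Thus

$$\mathbb P(z_{r+1}\text{ is entered by time }T)\le CT\delta^{p+\beta(p+r)}.$$

For a small constant $c_0>0$, this is at most $2^{-r-4}$ whenever $T\le c_0\delta^{-p-\beta(p+r)}$.

Unless $z_{r+1}$ is entered, the output $\hat u$ coincides with a random control independent of $\varphi_0$. For such $T$ we therefore have

$$\mathbb P\big(\varphi_0(\hat u(e))>0\big)\le2^{-r-4}+1/8<2/3.$$

Choosing $\delta$ by $\varepsilon=2^{-r-2}\delta^{p-1}$ and using (18) gives the bound on $n_\varepsilon$.

For the regret, choose $\delta$ by $T=c_0\delta^{-p-\beta(p+r)}$. Then $T\delta^p\ge1$ for large $T$. From the first entrance to $z_{r+1}$ onwards, the expected time spent away from $e$ before $T$ is at most $\delta^{-1}+T\delta^{p-1}\le2T\delta^{p-1}$. Hence the expected time spent in $z_{r+1}$, averaged over the bumps, is at most $2^{-r-3}T\delta^{p-1}$. By (18) the average regret is at least $2^{-r-2}T\delta^{p-1}$, which is the required bound. ∎

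Theorems 1–3 together give (4).

**Remark.** If $S=\{e\}$ and all $k\ge3$ states are controlled, then $r=k-1$ and (L) fails. This class contains the one with $r=k-3$, so for $M\ge M_0(p)$ its exponent lies between the values of (3) at $r=k-3$ and $r=k-1$. For $d=\alpha=1$ and $p=2$, the learning time from cycle data thus lies between $\varepsilon^{-(k+1)}$ and $\varepsilon^{-(k+3)}$, up to logarithms, against $\varepsilon^{-4}$ from the full trajectory.

The results concern statistical cost only. The procedures use $\alpha,L,p,M$, the constants and powers of the logarithm depend on $k$, and no claim of computational efficiency is made.
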